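\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\bD}{\overline{\Delta}}
\newcommand{\tS}{\widetilde{S}}

\begin{document}

\title{\bf A Short Pathwise Proof of the Convergence Rate\\
of Robust Online Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

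\begin{abstract}
The robust online policy evaluation (ROPE) algorithm of Liu, Tu, Chen and Zhang
is a Newton-type recursion that estimates a linear value function from dependent
data with heavy-tailed and contaminated rewards. We give a short proof of its
main guarantee, the time-uniform convergence rate. The original argument
decouples the iterates from the data through an auxiliary sequence and two block
martingale constructions. We show that no decoupling is needed. Consecutive
iterates are close, so one summation by parts reduces the theorem, path by path,
to Bernstein's inequality for four sums that do not involve the iterates. The
same estimates lead to the Bahadur representation and asymptotic normality, with
three moments in place of six.
\end{abstract}

\noindent{\it Keywords}: Online policy evaluation; dependent samples; robust
estimation; summation by parts; Bahadur representation.

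\section{Introduction}

Policy evaluation in reinforcement learning asks for the value of a fixed policy,
given one trajectory of states and rewards. The observations are dependent, and
the rewards may have heavy tails or be corrupted. For this problem \citet{LTCZ}
introduced ROPE, which takes a Newton step for a smoothed Huber score from the
average of all past iterates. Their main result, Theorem~1 of that paper, bounds
the error of every iterate with high probability. Their Bahadur representation
and confidence intervals are built on it.

The hard part of their proof is a mixed term of the form
\begin{equation}\label{eq:mixed}
 \sum_{i=1}^n (A_i-H)(\hth_{i-1}-\theta^*),
\end{equation}
where $A_i$ is a sample Jacobian and $H$ is its population counterpart. The two
factors are dependent. \citet[Lemmas~8 and~9]{LTCZ} replace each iterate by a
delayed surrogate, bound the resulting sum with a block martingale, and bound the
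replacement error with a second block martingale. This shows that
\eqref{eq:mixed} is of second order. The whole proof uses nine lemmas.

For the convergence rate it is enough that \eqref{eq:mixed} be of the same order
as the leading term, and such a bound is deterministic. The $i$-th observation
moves the iterate by about $1/i$ times its score. If the partial sums of $A_i-H$
have size $ie_i$, where $e_i$ is the target rate, then summation by parts bounds
\eqref{eq:mixed} by a multiple of $ne_n+\sum_{i\le n}e_i\asymp ne_n$. Since no
independence is used, $A_i$ may depend on the iterates. We therefore take it to
be the exact secant slope of the score, and the Taylor remainder disappears too.

The contributions of this paper are as follows.
\begin{itemize}
\item We prove the convergence rate for every moment exponent $\delta>0$ by one
deterministic induction (Lemma~\ref{lem:path}). Probability enters through a
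single standard inequality, applied to the uncontaminated data. There are no
surrogate iterates, couplings or covering nets.
\item The original induction needs the error bound itself to be small. Ours needs
only a small fraction of outliers and a large threshold. Examples show that the
statement is false if either requirement is dropped.
\item The estimates from the induction also give the Bahadur representation under
a third moment. \citet{LTCZ} assume a sixth moment and ask whether less suffices.
\end{itemize}

\subsection{Related Works}

The closest work is \citet{LTCZ}, which contains the only earlier proof of the
theorem that we know. The algorithm, the rate and the plan of arguing by
induction are theirs. Our Lemmas~\ref{lem:bern} and~\ref{lem:huber} are versions
of their Lemmas~1 and~4. Our treatment of the score at $\theta^*$, including the
truncation in Section~\ref{sec:pf2}, follows their Lemma~7. The trade-off between
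bias and robustness for a growing threshold is studied by \citet{SZF}.

Pathwise analysis is classical in stochastic approximation \citep{KC}. For linear
recursions, \citet{WZ}, \citet{Kou} and \citet{KS} deduce convergence or rates
from the partial sums of the coefficients, and we borrow this point of view. The
martingale decomposition that we use for the Bahadur representation is due to
\citet{Gor}; its Markov form is the Poisson equation method of \citet{BMP}. For
first-order temporal difference learning, \citet{Mit} bounds the iterates by
induction, and \citet{LO} combine an induction with the Poisson equation and
summation by parts. \citet{WYN} use summation by parts for a Newton method with
averaged gradients and independent samples. Other robust temporal difference
algorithms are analyzed by \citet{CE} and \citet{MM}.

\subsection{Paper Organization and Notations}

Section~\ref{sec:model} describes the model. Section~\ref{sec:newton} recalls the
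algorithm and states the results, and Section~\ref{sec:conclude} concludes. The
Appendix contains the proofs and examples. References to numbered results of
\citet{LTCZ} follow the current arXiv version.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
$\|Y\|_\infty$ for the essential supremum of $|Y|$, and $\I(\cdot)$ for an
indicator. Sums over $i\le n$ start at $i=1$.

\section{Online Robust Policy Evaluation in Reinforcement Learning}\label{sec:model}

Let $s_1,s_2,\dots$ be the states visited under the policy, let $\phi(s)\in\R^d$
be a feature map, and let $\gamma\in[0,1)$ be the discount factor. Put
$X_i=\phi(s_i)$ and $Z_i=\phi(s_i)-\gamma\phi(s_{i+1})$. The uncontaminated reward
at time $i$ is $b_i^\circ$, and the observed reward is $b_i$. The value function
is approximated by $\phi(s)^\top\theta^*$, where
\begin{equation}\label{eq:target}
 \E\big[X_i(Z_i^\top\theta^*-b_i^\circ)\big]=0 .
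\end{equation}
We write
\[
 H=\E[X_iZ_i^\top],\qquad \eps_i^\circ=Z_i^\top\theta^*-b_i^\circ,\qquad
 \eps_i=Z_i^\top\theta^*-b_i .
\]
The influence of each observation is limited by the pseudo-Huber score
$g_\tau(x)=x/\sqrt{1+x^2/\tau^2}$.

\section{Online Newton-type Method for Parameter Estimation}\label{sec:newton}

ROPE starts from $\hth_0=\hth_1=\dots=\hth_{n_0}$. With
$r_i=Z_i^\top\hth_{i-1}-b_i$, it sets, for $n>n_0$,
\begin{equation}\label{eq:rope}
 \hth_n=\frac1n\sum_{i\le n}\hth_{i-1}-\hH_n^{-1}G_n,\qquad
 G_n=\frac1n\sum_{i\le n}X_ig_{\tau_i}(r_i),\qquad
 \hH_n=\frac1n\sum_{i\le n}X_iZ_i^\top g'_{\tau_i}(r_i).
\end{equation}
To have the iterates defined on every path, use the pseudo-inverse when $\hH_n$
is singular. The thresholds are $\tau_1=C_\tau$ and, for $i\ge2$,
\begin{equation}\label{eq:tau}
 \tau_i=C_\tau\max\{1,\ i^{\beta_1}/(\log i)^{\beta_2}\},\qquad
 \beta_1\in[0,1),\quad\beta_2\ge0,\quad C_\tau>0 .
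\end{equation}
This is the recursion analyzed by \citet{LTCZ}. Their pseudocode gives the first
$n_0$ observations a common threshold, so we also allow
$\tau_1,\dots,\tau_{n_0}$ all to be replaced by $\tau_{n_0}$. A common threshold
that stays fixed as $n_0$ grows would invalidate the rate
(Example~\ref{ex:init}).

\subsection{Convergence Rate of ROPE}\label{sec:rate}

\begin{condition}\label{c:mix}
The sequence $O_i=(X_i,Z_i,b_i^\circ)$ is stationary and adapted to a filtration
$(\F_i)$. There are $C_\varphi>0$ and $\rho\in(0,1)$ such that
$|\PP(B\mid\F_j)-\PP(B)|\le\varphi(k):=C_\varphi\rho^k$ almost surely, for all
$j,k\ge1$ and $B\in\sigma(O_i:i\ge j+k)$.
\end{condition}

For the natural filtration this is geometric $\varphi$-mixing. \citet{LTCZ} state
their mixing assumption for the states and features, with the reward a function
of the state, and apply it to the triples $O_i$.

\begin{condition}\label{c:bound}
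The features satisfy $|\phi(s)|\le C_X$ for all $s$.
\end{condition}

\begin{condition}\label{c:H}
The matrix $H$ is invertible and $\|H^{-1}\|\le C_H$.
\end{condition}

\begin{condition}\label{c:noise}
For some $\delta>0$, $\E|\eps_i^\circ|^{1+\delta}\le C_b$. We have
$b_i=b_i^\circ$ outside a possibly random set $\Q$ of outliers, on which $b_i$ is
arbitrary. The set $\Q_n=\Q\cap\{1,\dots,n\}$ has at most $m_n=n\alpha_n$
elements, where $(m_n)$ is a nondecreasing sequence.
\end{condition}

The original conditions bound the moment conditionally on $(X_i,Z_i)$, which is
stronger. Put $p=\min(\delta,2)$ and
\begin{equation}\label{eq:en}
 e_n=\alpha_n\tau_n+\tau_n^{-p}
 +\sqrt{\frac{\tau_n^{(1-\delta)_+}\log n}{n}}+\frac{\tau_n\log^2n}{n}.
\end{equation}

\begin{theorem}\label{thm:rate}
Assume Conditions~\ref{c:mix}--\ref{c:noise} and $|\hth_0-\theta^*|\le c_0\le1$.
For every $\nu>0$ there are positive constants $\eta,C,c$ such that, if
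\begin{equation}\label{eq:small}
 \alpha_n+\tau_n^{-p}\le\eta\qquad\text{for all }n>n_0,
\end{equation}
then
\[
 \PP\Big(\hH_n\text{ is invertible and }|\hth_n-\theta^*|\le Ce_n
 \text{ for all }n>n_0\Big)\ge1-cn_0^{-\nu}.
\]
The constants do not depend on $d$, $n_0$ or $(m_n)$, and $\eta$ does not depend
on $C_\tau$. In particular, if $\alpha_n\to0$ and $\tau_n\to\infty$, the
conclusion holds for all sufficiently large $n_0$.
\end{theorem}

Theorem~1 of \citet{LTCZ} asserts the upper bound
$C(\sqrt d\,e_n+c_0^{2^{n-n_0}})$ for $n\ge n_0$; the inequality inside their
probability is printed in reverse. At $n=n_0$ this bound is the assumption on
$\hth_0$, and for $n>n_0$ it follows from Theorem~\ref{thm:rate}. We claim no gain
from removing $\sqrt d$: the nuclear norm of $H$ is at most $2C_X^2$, so
Conditions~\ref{c:bound} and~\ref{c:H} force $d\le2C_X^2C_H$.

\begin{remark}[The role of \eqref{eq:small}]
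\citet{LTCZ} ask for $\alpha_n\to0$ and $\tau_n\to\infty$ in the text around their
theorem, although not in its statement. To close their induction they use that
$\sqrt d\,e_n\log^2n$ is small for $n\ge n_0$. Either assumption implies
\eqref{eq:small} for large $n_0$. Requirement \eqref{eq:small} also admits a large
constant threshold, a small constant fraction of outliers, and unbounded
$\alpha_n\tau_n$. Example~\ref{ex:small} shows that neither of its terms can be
deleted, so the printed statement does need a restriction of this kind.
\end{remark}

\begin{remark}[Contamination]
The good event in the proof depends on the uncontaminated data alone, so the
outliers may be chosen with knowledge of the whole trajectory. The mixture model,
in which each reward is replaced independently with probability $\alpha$, is also
covered. Outside an event of probability $O(n_0^{-\nu})$ one may take
$m_n=2\alpha n+C\log n$ for $n>n_0$, and the last term of \eqref{eq:en} absorbs
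the logarithm.
\end{remark}

\subsection{Asymptotic Normality and Bahadur Representation}\label{sec:bahadur}

In this subsection the law of $(O_i)$ is fixed and $n>n_0\to\infty$. The outliers
may depend on the past and the present, but not on the future.

\begin{theorem}\label{thm:bahadur}
Assume the hypotheses of Theorem~\ref{thm:rate}, with $\delta\ge2$ and $\eta$
small enough. Let each $b_i$ be $\F_i$-measurable and let $\hth_0$ be
$\F_{n_0}$-measurable. Then
\begin{equation}\label{eq:bahadur}
 \hth_n-\theta^*=-H^{-1}\frac1n\sum_{i\le n,\ i\notin\Q}X_i\eps_i
 +O_\PP\Big(\alpha_n\tau_n+\frac1n\sum_{i\le n}\tau_i^{-2}
 +\frac{\log n+c_0\sqrt{n_0\log n_0}}{n}\Big).
\end{equation}
Suppose also that $\alpha_n\tau_n=o(n^{-1/2})$, $n^{1/4}=o(\tau_n)$ and
$c_0^2n_0\log n_0=o(n)$. Let
$\Sigma=\lim_n n^{-1}\mathrm{Cov}(\sum_{i\le n}X_i\eps_i^\circ)$. For every $v$
with $\sigma_v^2:=v^\top H^{-1}\Sigma(H^{-1})^\top v>0$,
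\[
 \sqrt n\,v^\top(\hth_n-\theta^*)/\sigma_v\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

Theorem~4 of \citet{LTCZ} assumes $\delta\ge5$, prints the leading term without
its minus sign, and has, up to factors of $d$, the remainder
\[
 \alpha_n\tau_n+e_{n-1}^2\log^2n+\tau_n^{-2}+(n\tau_n^2)^{-2/5}.
\]
Its second term is at least of order $\log^3n/n$. The average
$n^{-1}\sum_{i\le n}\tau_i^{-2}$ is $O(\tau_n^{-2})$, $O((n\tau_n^2)^{-2/5})$ or
$O(1/n)$ according as $\beta_1$ is below, equal to or above $1/2$. Hence
\eqref{eq:bahadur} implies their representation whenever
$c_0^2n_0\log n_0=O(\log^6n)$, in particular when $n\to\infty$ before $n_0$ does.
They do not specify the growth of $n_0$. Example~\ref{ex:n0} shows that it has to
be restricted.

\section{Concluding Remarks}\label{sec:conclude}

The convergence rate of ROPE is a deterministic consequence of three inequalities
for the data, \eqref{eq:D1}--\eqref{eq:D3} below. Mixing serves only to verify
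them, so the rate carries over to any model of dependence in which they hold. We
use stochastic cancellation in the mixed term \eqref{eq:mixed} only for the
Bahadur remainder. We have not revisited the estimator of $\Sigma$ proposed by
\citet{LTCZ}.

\newpage
\section{Appendix}

Unless stated otherwise, $C$ denotes a constant that may change from line to line
and depends only on $C_\varphi,\rho,C_X,C_H,C_b,\delta,\beta_1,\beta_2$ and $\nu$.
``Large $n_0$'' means larger than a number depending on these, on $C_\tau$ and on
$\eta$.

\subsection{Technical Lemmas}

We use three standard inequalities. The first two hold under
Condition~\ref{c:mix} when $Y$ is a function of $(O_i)_{i\ge j+k}$ and $Y'$ is a
function of $(O_i)_{i\le j}$, both with values in a Euclidean space:
\begin{align}
 |\E[Y\mid\F_j]-\E Y|&\le2\varphi(k)\|Y\|_\infty,\label{eq:mix1}\\
 |\E\langle Y-\E Y,\,Y'-\E Y'\rangle|
 &\le2\big\{\varphi(k)\,\E|Y|^2\,\E|Y'|^2\big\}^{1/2}.\label{eq:mix2}
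\end{align}
For \eqref{eq:mix1}, integrate Condition~\ref{c:mix} over the level sets of a
one-dimensional projection of $Y$. For scalars, \eqref{eq:mix2} is (20.23) of
\citet{Bil}; for vectors, sum over coordinates and use the Cauchy--Schwarz
inequality. The third is Bernstein's inequality for martingales
\citep[Theorem~3.4]{Pin}. If $(\xi_j,\G_j)$ are martingale differences in a
Euclidean space, with $|\xi_j|\le a$ and $\sum_j\E[|\xi_j|^2\mid\G_{j-1}]\le v$
almost surely, then
\begin{equation}\label{eq:pinelis}
 \PP\Big(\Big|\sum_j\xi_j\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2at/3}\Big)
 \qquad(t>0).
\end{equation}

\begin{lemma}\label{lem:bern}
Let $n\ge2$. For $i\le n$, let $Y_i$ be a function of $O_i$ with values in a
Euclidean space. Suppose that $|Y_i|\le M$ and $\sum_{i\le n}\E|Y_i|^2\le V$. With
probability at least $1-4n^{-\nu-1}$,
\[
 \Big|\sum_{i\le n}(Y_i-\E Y_i)\Big|\le C\big(\sqrt{V\log n}+M\log^2n\big).
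\]
\end{lemma}

\begin{proof}
After doubling $M$ we may assume $\E Y_i=0$. Choose an integer
$1\le\ell\le C\log n$ with $\varphi(\ell)\le n^{-2}$, and cut $\{1,\dots,n\}$ into
consecutive blocks of length $\ell$, the last possibly shorter. Let $\zeta_j$ be
the sum over the $j$-th odd-numbered block. Let $\G_j$ be the $\sigma$-field
$\F_i$ at the end of that block, with $\G_0$ trivial. By \eqref{eq:mix2},
$|\E\langle Y_i,Y_{i+k}\rangle|\le\sqrt{\varphi(k)}\,(\E|Y_i|^2+\E|Y_{i+k}|^2)$,
so $\sum_j\E|\zeta_j|^2\le CV$. Since $\sum_j\|\zeta_j\|_\infty\le nM$,
\eqref{eq:mix1} gives
\[
 \sum_j\big|\E[\zeta_j\mid\G_{j-1}]\big|\le2M,\qquad
 \sum_j\E\big[|\zeta_j|^2\mid\G_{j-1}\big]\le CV+2M^2 .
\]
Apply \eqref{eq:pinelis} to $\zeta_j-\E[\zeta_j\mid\G_{j-1}]$ with $a=2\ell M$,
and repeat for the even-numbered blocks.
\end{proof}

\begin{lemma}\label{lem:huber}
For all $x\in\R$ and $\tau>0$,
\[
 |g_\tau(x)|\le\min(|x|,\tau),\qquad
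 0\le1-g_\tau'(x)\le\min(1,2x^2/\tau^2),\qquad
 |g_\tau(x)-x|\le|x|^{1+p}\tau^{-p}.
\]
\end{lemma}

\begin{proof}
With $t=x^2/\tau^2$ we have $g_\tau(x)=x(1+t)^{-1/2}$ and
$g_\tau'(x)=(1+t)^{-3/2}$. Use $0\le1-(1+t)^{-s}\le\min(1,st)$ for $s>0$, and
$\min(1,t)\le t^{p/2}$.
\end{proof}

Fix $\kappa\in(\max\{\beta_1,1-\beta_1\},1)$ if $\beta_1>0$, and $\kappa=1/2$ if
$\beta_1=0$. Call a positive sequence $(a_n)_{n>n_0}$ \emph{regular} if
\begin{equation}\label{eq:reg}
 a_i\le2(n/i)^\kappa a_n\qquad(n_0<i\le n).
\end{equation}

\begin{lemma}\label{lem:seq}
For large $n_0$ and all $n>n_0$,
\[
 \max_{i\le n}\tau_i\le C\tau_n,\qquad \tau_n\le n^\kappa,\qquad
 \sum_{i\le n}\tau_i^{-p}\le C(n\tau_n^{-p}+\sqrt n).
\]
If $\beta_1>0$, then $n^{\kappa-1}\tau_n$ increases for $n>n_0$, and $(e_n)$ is
regular, with or without its last term.
\end{lemma}

\begin{proof}
The first two bounds and the monotonicity are read off from \eqref{eq:tau}. If
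$\beta_1p<1$, then
\[
 \sum_{i\le n}\tau_i^{-p}
 \le C_\tau^{-p}\min\Big\{n,\ (\log n)^{\beta_2p}\sum_{i\le n}i^{-\beta_1p}\Big\}
 \le Cn\tau_n^{-p}.
\]
If $\beta_1p\ge1$, the sum grows at most like a power of $\log n$. Using
$\tau_{n_0}$ for the first $n_0$ thresholds multiplies the sum by at most $C$.

Let $\beta_1>0$. The first, third and fourth terms of $n^\kappa e_n$ are
nondecreasing for $n>n_0$. So is the second if $\beta_1p\le\kappa$. Otherwise
$\beta_1p>1/2$, and the second term is at most the third.
\end{proof}

\subsection{Proof of Results in Section~\ref{sec:rate}}\label{sec:pf1}

Write $g_i=g_{\tau_i}$ and
\[
 \Delta_i=\hth_i-\theta^*,\qquad B_i=X_iZ_i^\top,\qquad
 S_n=\sum_{i\le n}(B_i-H),\qquad q_i=\min\{1,(1+|\eps_i|)^2/\tau_i^2\}.
\]
Given a regular sequence $(a_n)$ and $\eta\in(0,1]$, put $a_i=0$ for $i\le n_0$ and
$\mu_i=\min(a_i,\eta)$. The proof rests on three inequalities in which the
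iterates do not appear:
\begin{align}
 \Big|\sum_{i\le n}X_ig_i(\eps_i)\Big|&\le Lna_n,\label{eq:D1}\\
 \|S_n\|+\sum_{i\le n}q_i&\le Ln\mu_n,\label{eq:D2}\\
 \sum_{i\le n}\mu_i|g_i(\eps_i)|&\le Lna_n.\label{eq:D3}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $L$ from Lemma~\ref{lem:data} below, and then $K$ and $\eta$ from
Lemma~\ref{lem:path} below. By enlarging $c$ we may assume that $n_0$ is large.
For $n>n_0$, \eqref{eq:small} gives $\tau_n\ge1$ and
\[
 e_n/\tau_n\le\alpha_n+\tau_n^{-p}+\sqrt{(\log n)/n}+(\log^2n)/n\le2\eta .
\]
If $\beta_1>0$, let $a_n=e_n$. If $\beta_1=0$, then $\tau_n=C_\tau$, and we let
$a_n$ be the constant $2\eta C_\tau$, which lies between $e_n$ and
$2C_\tau^{1+p}e_n$. In both cases $(a_n)$ is regular and $a_n\le2\eta\tau_n$. By
Lemma~\ref{lem:data}, with probability at least $1-cn_0^{-\nu}$ the inequalities
\eqref{eq:D1}--\eqref{eq:D3} hold for all $n>n_0$. On that event
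Lemma~\ref{lem:path} gives the conclusion.
\end{proof}

\begin{lemma}[Pathwise bound]\label{lem:path}
For every $L$ there are $K\ge1$ and $\eta_0\in(0,1]$, depending only on
$L,\kappa,C_X,C_H$, such that the following holds for each $\eta\in(0,\eta_0]$.
Let $(a_n)$ be regular and $|\Delta_0|\le1$. Suppose that $\tau_n\ge1$,
$a_n\le2\eta\tau_n$ and \eqref{eq:D1}--\eqref{eq:D3} hold for all $n>n_0$. Then
$\hH_n$ is invertible and $|\Delta_n|\le Ka_n$ for all $n>n_0$.
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $L,\kappa,C_X,C_H$. We assume $\eta\le K^{-2}$
and choose $K$ at the end. Put $W_i=i\hH_i$,
$\bD_i=i^{-1}\sum_{j\le i}\Delta_{j-1}$ and $R_i=1+Ka_i$. By \eqref{eq:reg} and
$K\eta\le1$,
\begin{equation}\label{eq:arith}
 a_{i-1}\le4a_i,\qquad\sum_{j\le i}a_j\le Cia_i,\qquad
 \sum_{j\le i}\mu_j\le Ci\mu_i,\qquad\mu_iR_i\le2a_i .
\end{equation}
Fix $n>n_0$ and assume inductively that $|\Delta_i|\le Ka_i$ for $n_0<i<n$. Since
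$\Delta_i=\Delta_0$ for $i\le n_0$,
\begin{equation}\label{eq:apriori}
 |\Delta_{i-1}|+|\bD_i|\le CR_i\qquad(i\le n).
\end{equation}

\noindent\textbf{Step 1: the slopes average to $H$.}
Since $r_i=\eps_i+Z_i^\top\Delta_{i-1}$, the mean value theorem gives $x_i$ between
$\eps_i$ and $r_i$ such that
\begin{equation}\label{eq:secant}
 X_ig_i(r_i)=X_ig_i(\eps_i)+A_i\Delta_{i-1},\qquad A_i=g_i'(x_i)B_i .
\end{equation}
For $i\le n$ and any $x$ between $\eps_i$ and $r_i$, Lemma~\ref{lem:huber} and
\eqref{eq:apriori} give
\[
 0\le1-g_i'(x)\le Cq_i+C(Ka_i/\tau_i)^2\le C(q_i+\mu_i),
\]
because $a_i/\tau_i\le2\mu_i$ and $K^2\mu_i\le1$. Put
$\tS_i=\sum_{j\le i}(A_j-H)$. By \eqref{eq:D2} and \eqref{eq:arith},
\begin{equation}\label{eq:slopes}
 \|\tS_i\|+\|W_i-iH\|\le Ci\mu_i\qquad(n_0<i\le n).
\end{equation}
As $\mu_i\le\eta$, for small $\eta$ these matrices $W_i$ are invertible and
$\|W_i^{-1}\|\le2C_H/i$.

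\medskip
\noindent\textbf{Step 2: the iterates move slowly.}
For $n_0<i\le n$ put $u_i=\bD_i-\Delta_i$. The recursion \eqref{eq:rope} says that
\begin{equation}\label{eq:Wu}
 W_iu_i=\sum_{j\le i}X_jg_j(r_j).
\end{equation}
Let $n_0+2\le i\le n$. Subtract two consecutive instances of \eqref{eq:Wu} and use
$\bD_i-\bD_{i-1}=-u_{i-1}/i$ to get
\[
 \Delta_i-\Delta_{i-1}
 =-\frac{u_{i-1}}{i}-W_i^{-1}\big\{X_ig_i(r_i)-g_i'(r_i)B_iu_{i-1}\big\}.
\]
Now $|u_{i-1}|\le CR_i$ by \eqref{eq:arith} and \eqref{eq:apriori}. With
\eqref{eq:secant}, this yields
\begin{equation}\label{eq:incr}
 |\Delta_i-\Delta_{i-1}|\le\frac Ci\big(|g_i(\eps_i)|+R_i\big)
 \qquad(n_0+2\le i\le n).
\end{equation}

\noindent\textbf{Step 3: summation by parts.}
Insert \eqref{eq:secant} into \eqref{eq:Wu} and use
$\sum_{i\le n}H\Delta_{i-1}=nH\bD_n$. This gives
\begin{align*}
 W_n\Delta_n+\sum_{i\le n}X_ig_i(\eps_i)
 &=(W_n-nH)\bD_n-\sum_{i\le n}(A_i-H)\Delta_{i-1}\\
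 &=(W_n-nH)\bD_n-\tS_n\Delta_{n-1}
 +\sum_{n_0<i<n}\tS_i(\Delta_i-\Delta_{i-1}),
\end{align*}
since the increments vanish for $i\le n_0$. We bound the last line by
\eqref{eq:slopes}. Its first two terms have norm at most $Cn\mu_nR_n\le Cna_n$. The
summand with $i=n_0+1$, if present, has norm at most
$Ci\mu_iR_i\le Cia_i\le Cna_n$. By \eqref{eq:incr}, \eqref{eq:D3} and
\eqref{eq:arith}, the other summands contribute at most
\[
 C\sum_{i\le n}\mu_i\big(|g_i(\eps_i)|+R_i\big)\le Cna_n .
\]
With \eqref{eq:D1} and $\|W_n^{-1}\|\le2C_H/n$, we obtain $|\Delta_n|\le C_*a_n$,
where $C_*$ depends on neither $K$ nor $\eta$. Take $K=\max(1,C_*)$, and then
$\eta_0\le K^{-2}$ small enough for Step~1. This closes the induction.
\end{proof}

\begin{lemma}[Bounds on the data]\label{lem:data}
There is a constant $L$, independent of $C_\tau$ and $\eta$, with the following
property. Assume \eqref{eq:small} with $\eta\le1$, let $n_0$ be large, and let
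$(a_n)$ be regular with
\[
 a_n\ge f_n:=\alpha_n\tau_n+\tau_n^{-p}+\sqrt{(\log n)/n}.
\]
With probability at least $1-Cn_0^{-\nu}$, for all $n>n_0$, \eqref{eq:D2} and
\eqref{eq:D3} hold and the left side of \eqref{eq:D1} is at most $Lne_n$.
\end{lemma}

\begin{proof}
Let $q_i^\circ$ be $q_i$ with $\eps_i^\circ$ in place of $\eps_i$. For each $n>n_0$
we apply Lemma~\ref{lem:bern} four times, using Lemmas~\ref{lem:huber}
and~\ref{lem:seq}.
\begin{enumerate}
\item[(a)] Take $Y_i=B_i$ with the Frobenius norm, $M=C$ and $V=Cn$. Then
$\|S_n\|\le C\sqrt{n\log n}$.
\item[(b)] Take $Y_i=q_i^\circ$, $M=1$ and $V=n$. Since
$\E q_i^\circ\le\E(1+|\eps_i^\circ|)^p\tau_i^{-p}\le C\tau_i^{-p}$, we get
$\sum_{i\le n}q_i^\circ\le C(n\tau_n^{-p}+\sqrt{n\log n})$.
\item[(c)] Take $Y_i=X_ig_i(\eps_i^\circ)$ and $M=C\tau_n$. By \eqref{eq:target},
$|\E Y_i|\le C\E|g_i(\eps_i^\circ)-\eps_i^\circ|\le C\tau_i^{-p}$. With
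$s=(1-\delta)_+$ we have $g_i(x)^2\le|x|^{2-s}\tau_i^s$ and $2-s\le1+\delta$, so we
may take $V=Cn\tau_n^s$. Hence $|\sum_{i\le n}Y_i|\le Cne_n$.
\item[(d)] Take $Y_i=i^{-\kappa}|g_i(\eps_i^\circ)|\,\I(i>n_0)\in[0,1]$. Here
$\sum_{i\le n}\E Y_i^2\le\sum_{i\le n}\E Y_i\le Cn^{1-\kappa}$, so
$\sum_{i\le n}Y_i\le Cn^{1-\kappa}$.
\end{enumerate}
The total probability of failure is at most
$16\sum_{n>n_0}n^{-\nu-1}\le Cn_0^{-\nu}$.

An outlier at time $i\le n$ changes $q_i$ by at most $1$, and $g_i(\eps_i)$ by at
most $C\tau_n$. Since $m_n\tau_n\le ne_n$, (c) gives the claim about \eqref{eq:D1}.
By (a) and (b), the left side of \eqref{eq:D2} is at most
$Cn\{\alpha_n+\tau_n^{-p}+\sqrt{(\log n)/n}\}$. The expression in braces is at most
$a_n$, because $\tau_n\ge1$, and at most $2\eta$. Finally, by \eqref{eq:reg} and
(d), the left side of \eqref{eq:D3} is at most
$Cm_n\tau_n+2n^\kappa a_n\cdot Cn^{1-\kappa}\le Cna_n$.
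\end{proof}

\subsection{Proof of Results in Section~\ref{sec:bahadur}}\label{sec:pf2}

\begin{proof}[Proof of Theorem~\ref{thm:bahadur}]
If $\beta_1=0$, the remainder in \eqref{eq:bahadur} is $O_\PP(1)$, and the claim
follows from Theorem~\ref{thm:rate}. Let $\beta_1>0$. We have $p=2$, and the
sequence $a_n=f_n$ is regular by Lemma~\ref{lem:seq}.

We first check \eqref{eq:D1} for this sequence. By Markov's inequality, with
probability $1-O(n_0^{-1/5})$ we have $|\eps_i^\circ|\le\max(i,n_0)^{2/5}$ for all
$i$. On this event the variables in (c) above are unchanged if we multiply them by
$\I(|\eps_i^\circ|\le n^{2/5})$. The truncated variables allow $M=Cn^{2/5}$ and
$V=Cn$, and their means have norm at most $C(\tau_i^{-2}+n^{-4/5})$. So the
argument for (c) gives \eqref{eq:D1} with $a_n=f_n$.

By Lemmas~\ref{lem:data} and~\ref{lem:path}, there is an event $\mathcal E$ with
$\PP(\mathcal E)\to1$ on which $|\Delta_n|\le Ka_n$, the bound (a), and
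\eqref{eq:apriori}--\eqref{eq:incr} hold for all $n>n_0$. We work on $\mathcal E$
and absorb $K$ into $C$. Put
\[
 \Gamma_n=m_n\tau_n+\sum_{i\le n}\tau_i^{-2}+\log n,\qquad
 h_i=\alpha_i\tau_i\,\I(i>n_0).
\]
Then $R_i\le C(1+h_i)$ and $h_i\le\tau_i$. By Lemma~\ref{lem:seq},
$\sum_{i\le n}h_i\le m_n\tau_nn^{\kappa-1}\sum_{i\le n}i^{-\kappa}\le Cm_n\tau_n$.
Rearranging \eqref{eq:Wu} gives
\begin{equation}\label{eq:J}
 nH\Delta_n+\sum_{i\le n}X_i\eps_i^\circ=J_1-J_2-J_3,
\end{equation}
where
\[
 J_1=(W_n-nH)u_n,\quad
 J_2=\sum_{i\le n}X_i\{g_i(r_i)-\eps_i^\circ-Z_i^\top\Delta_{i-1}\},\quad
 J_3=\sum_{i\le n}(B_i-H)\Delta_{i-1}.
\]

\noindent\textbf{The term $J_1$.}
We have $|u_n|\le C(c_0n_0/n+a_n)$. Write $a_n=x+y$ with $y=\sqrt{(\log n)/n}$.
Then $nx\le C\Gamma_n$ and $\min(a_n,a_n^2)\le2x+4y^2$. By \eqref{eq:slopes},
\[
 |J_1|\le C\{c_0n_0a_n+n\min(a_n,a_n^2)\}
 \le C\big(\Gamma_n+c_0\sqrt{n_0\log n_0}\big).
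\]

\noindent\textbf{The term $J_2$.}
For $i\notin\Q$ the expression in braces equals $g_i(r_i)-r_i$. Its size is at most
$|r_i|^3/\tau_i^2\le C(1+|\eps_i^\circ|^3)/\tau_i^2+Ch_i$. For $i\in\Q$ its size is
at most $C\tau_n+|\eps_i^\circ|$, and
$|\eps_i^\circ|\le\tau_i+|\eps_i^\circ|^3/\tau_i^2$. Markov's inequality gives
\[
 |J_2|+\sum_{i\in\Q_n}|X_i\eps_i^\circ|=O_\PP(\Gamma_n).
\]

\noindent\textbf{The term $J_3$.}
The indices $i\le n_0+1$ contribute $S_{n_0+1}\Delta_0$, of norm at most
$Cc_0\sqrt{n_0\log n_0}$. For the others, put
$U_i=\sum_{k\ge1}\E[B_{i+k}-H\mid\F_i]$. By \eqref{eq:mix1}, $\|U_i\|\le C$, so
$D_i=B_i-H+U_i-U_{i-1}$ are bounded martingale differences. Summation by parts
gives
\[
 \Big|\sum_{i=n_0+2}^n(B_i-H-D_i)\Delta_{i-1}\Big|
 \le C|\Delta_{n_0+1}|+C\sum_{i=n_0+2}^{n}|\Delta_i-\Delta_{i-1}|.
\]
By \eqref{eq:incr}, the right side is at most
$Cm_n\tau_n+C\sum_{i\le n}(1+|\eps_i^\circ|)/i=O_\PP(\Gamma_n)$. On $\mathcal E$,
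the sum $\sum_{i=n_0+2}^nD_i\Delta_{i-1}$ equals the martingale
$\sum_{i=n_0+2}^nD_i\Delta_{i-1}\I(|\Delta_{i-1}|\le Ka_{i-1})$. The second moment
of this martingale is at most
\[
 C\sum_{i\le n}a_i^2\le C\Big\{\Big(\sum_{i\le n}h_i\Big)^2
 +\Big(\sum_{i\le n}\tau_i^{-2}\Big)^2+\log^2n\Big\}\le C\Gamma_n^2 .
\]
Thus $J_3=S_{n_0+1}\Delta_0+O_\PP(\Gamma_n)$.

\medskip
Substitution into \eqref{eq:J} proves \eqref{eq:bahadur}, both as stated and with
the full sum $\sum_{i\le n}X_i\eps_i^\circ$ in the leading term. Under the
additional hypotheses the remainder is $o_\PP(n^{-1/2})$. A stationary, centered,
square-integrable $\varphi$-mixing sequence with $\sum_k\sqrt{\varphi(k)}<\infty$
has a finite long-run variance, and obeys the central limit theorem if that
variance is positive \citep[Theorem~20.1]{Bil}. Apply this to
$v^\top H^{-1}X_i\eps_i^\circ$.
\end{proof}

\subsection{Examples for Section~\ref{sec:newton}}

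These examples explain the conventions of Section~\ref{sec:newton} and are not used
in the proofs. In each of them $d=1$, $\theta^*=0$ and $n_0\to\infty$.

\begin{example}[Both terms of \eqref{eq:small} are needed]\label{ex:small}
Let $\gamma=2/3$, and let the $X_i$ be independent and uniform on $\{1,5\}$. Then
$\E[B_i\mid X_i]=X_i(X_i-2)$ equals $-1$ or $15$, and $H=7$. Take $\hth_0=0$ and
$n=n_0+1$, so that $r_i=-b_i$ and $\hth_n=-G_n/\hH_n$. Let $b_i=0$ when $X_i=1$.
When $X_i=5$, draw $b_i$ independently in one of two ways.

(i) Take a constant threshold $\tau$ and no outliers. Let $b_i$ be $2t$ with
probability $1/3$ and $-t$ otherwise, where $t>0$ solves
$g_\tau'(2t)/3+2g_\tau'(t)/3=1/15$. By the law of large numbers, $\hH_n\to0$ and
$G_n\to\frac56\{2g_\tau(t)-g_\tau(2t)\}>0$, while $e_n$ stays bounded.

(ii) Take $\tau_i=\sqrt i$ and $b_i^\circ=0$. Let $b_i$ be the outlier $i^2$ with
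probability $14/15$, and $0$ otherwise. The fraction of outliers tends to $7/15$.
Again $\hH_n\to0$, and $|G_n|\asymp\tau_n\asymp e_n$.

In both cases $|G_n|/(|\hH_n|e_n)\to\infty$ in probability, so the conclusion of
Theorem~\ref{thm:rate} fails.
\end{example}

\begin{example}[A fixed initial threshold]\label{ex:init}
Let $X_i=Z_i=1$, $b_i=0$, $\hth_0=1/2$ and $\beta_1>0$, but give the first $n_0$
observations the threshold $1$. During the next $\lfloor\sqrt{n_0}\rfloor$ steps the
three averages in \eqref{eq:rope} move by $O(n_0^{-1/2})$, by induction. At
$n=n_0+\lfloor\sqrt{n_0}\rfloor$, therefore, $\hth_n$ tends to the Newton iterate
$\frac12-\frac12(1+\frac14)=-\frac18$, whereas $e_n+c_0^{2^{n-n_0}}\to0$.
\end{example}

\begin{example}[The growth of $n_0$]\label{ex:n0}
Let $\gamma=0$, take $X_i$ as in Example~\ref{ex:small}, and let $b_i=0$,
$\tau_i=\sqrt i$, $\hth_0=1/2$ and $n=2n_0$. In Section~\ref{sec:pf2} we then have
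$\Gamma_n=O(\log n)$. On $\mathcal E$ the iterates are bounded, so
$W_n-nH=S_n+O(\log n)$, and $u_n=1/4+O(a_n)$. Hence \eqref{eq:J} gives
\[
 nH\Delta_n=S_{2n_0}/4-S_{n_0}/2+O_\PP(\log n).
\]
So $\sqrt n\,\Delta_n$ has a nondegenerate normal limit, although the leading term
of \eqref{eq:bahadur} is zero.
\end{example}

\end{document}
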